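# Fairlets for Several Attributes: The Price of Joint Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a dataset has a cheap clustering that is fair for gender, and another that is fair for race. Must it have a cheap clustering that is fair for both? We answer this question for any number of protected attributes, under the $k$-center and $k$-median objectives.

For $k$-center there is a sharp threshold. Say that each of $m$ binary attributes separately admits balance $t$, and we ask for balance $s\le t$ in all of them at once. On $n$ points, the worst-case increase in cost is a factor of $\Theta(1)$ if $s<\min(t,\frac1{m-1})$, of $\Theta(\log n)$ if $\frac1{m-1}\le s<t$, and of $\Theta(n)$ if $s=t$. Thus two attributes can always be reconciled with an arbitrarily small loss of balance, but three cannot.

For $k$-median the factor is constant even when $s=t$. Its dependence on $m$ is polynomial when $s<t$ and can be superexponential when $s=t$. All upper bounds are algorithmic and extend to multi-valued attributes.

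## 1 Introduction

Clusters of people are used to build features, target services, and make decisions, so it matters who ends up in them. Chierichetti, Kumar, Lattanzi, and Vassilvitskii [10] proposed that every protected class be well represented in every cluster. They achieved this by first grouping the points into small balanced sets, called *fairlets*, and then clustering the fairlets.

A fairlet decomposition is built for one attribute. The experiments in [10] balance gender in two datasets and marital status in the third. Every person, however, has a gender, a marital status, a race, and an age. One can compute a decomposition for each attribute, but the decompositions will disagree, and their only common coarsening may be the whole dataset.

We ask whether they can still be combined. If every attribute is cheap to balance on its own, how expensive can it be to balance all of them? We call the worst-case ratio the *price of joint fairness*.

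To see what can go wrong, take three red/blue attributes and a region where each person is red in exactly one of them. Every cluster inside this region is at most one-third red in some attribute. Now arrange the region in layers whose populations grow geometrically. Any single attribute can be perfectly balanced, since each layer can borrow red points from the next. A jointly balanced cluster has to reach outside the region, which may be $\log n$ layers away. Our main result says that this example locates the threshold exactly.

**Our contributions.** Let there be $m\ge2$ attributes, where the $i$th has $\ell_i\ge 2$ classes, and put
$$D=\sum_{i=1}^m(\ell_i-1).$$
In a single-attribute solution, each class of that attribute must form a $p$ fraction of every cluster or more. In the joint solution, each class of every attribute must form at least a $q\le p$ fraction. We:

(i) Determine the price for $k$-center for all fixed rational $p$ and $q$. It is $\Theta(1)$ if $q<\min(p,1/D)$, $\Theta(\log n)$ if $1/D\le q<p$, and $\Theta(n)$ if $q=p$ (Theorem 13).

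(ii) Bound it by $O(\frac D\epsilon\log\frac m\epsilon)$ when $q=(1-\epsilon)\min(p,1/D)$. The dependence on each of $D$ and $1/\epsilon$ is optimal up to the logarithm (Theorem 7, Lemmas 11 and 12).

(iii) Show that the price for $k$-median is $O(m^2/(p-q))$, and that it remains independent of $n$ and $k$ when $q=p$ (Theorem 9).

(iv) Show that for $q=p$ the $k$-median price can be $m^{(1/2-o(1))m}$ or larger (Theorem 14).

**Related work.** Fair clustering was extended to one multi-valued attribute in [7, 8, 15]. Bera et al. [6] allow overlapping classes and obtain constant-factor approximations with an additive violation of fairness. Overlapping classes have also been handled by coresets [4] and by heuristics [1]. See [9, 16] for recent approximation results. The guarantees in this literature compare an algorithm with the optimum of the problem it is solving. They do not relate the joint optimum to the single-attribute optima.

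Two works are closest to ours. Bera et al. [6] observed in experiments that balancing two attributes often costs little more than balancing one. We know of no earlier worst-case study of this ratio. Dickerson et al. [11] study the price of adding a different kind of constraint, diversity among the centers, to balance in a single attribute; see also [12].

We borrow several standard tools. The smoothing in Lemma 3 is the perturbed leader of Kalai and Vempala [14], and is analogous to the Steiner point of a convex body. Lemma 6 applies a form of ball growing [3] to a dual solution. Lemma 4 is Beck–Fiala rounding [5], used as in [6]. The Lipschitz dependence of a polyhedron on its right-hand side goes back to Hoffman [13], and our rounding along a path resembles the rounding along a tree in [7].

## 2 Preliminaries

Let $(X,d)$ be a metric space with $n$ points. A *decomposition* is any partition $\mathcal Y$ of $X$, and a *$k$-clustering* is a decomposition with at most $k$ parts. The center and median costs are
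$$\phi(\mathcal Y)=\max_{Y\in\mathcal Y}\min_{c\in Y}\max_{x\in Y}d(x,c),\qquad \psi(\mathcal Y)=\sum_{Y\in\mathcal Y}\min_{c\in Y}\sum_{x\in Y}d(x,c).$$
We will sometimes serve a part from a center outside it. Replacing that center by the nearest point of the part at most doubles each distance.

Attribute $i$ partitions $X$ into a family $\mathcal G_i$ of $\ell_i$ classes. Let $\mathcal G$ be the disjoint union of these families. Since $m\ge2$, we have $\ell_i\le D$. Also $m\le D$ and $|\mathcal G|=D+m\le 2D$. We write $e_x\in\{0,1\}^{\mathcal G}$ for the membership vector of $x$, which we call its *type*. For a vector, $|\cdot|$ denotes the $\ell_1$ norm.

A set $Y$ is *$p$-fair for attribute $i$* if $|Y\cap G|\ge p|Y|$ for all $G\in\mathcal G_i$. It is *jointly $p$-fair* if this holds for every $i$. A decomposition is fair if all its parts are. Disjoint unions of fair sets are fair. For a binary attribute, balance at least $t$ in the sense of [10] is the same as $\frac{t}{1+t}$-fairness. Throughout, $0<q\le p\le1/\max_i\ell_i$, and $p$ and $q$ are rational.

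**Definition 1 (Price of joint fairness).** Let $\phi^*_i(p,k)$ be the least center cost of a $k$-clustering that is $p$-fair for attribute $i$. Let $\phi^*(q,k)$ be the least center cost of a jointly $q$-fair $k$-clustering. The *$k$-center price* is the supremum of
$$\frac{\phi^*(q,k)}{\max_i\phi_i^*(p,k)}$$
over all $k$ and all instances with at most $n$ points in which $X$ is jointly $p$-fair. The *$k$-median price* is defined in the same way from $\psi$.

The condition on $X$ says exactly that all the single-attribute problems are feasible. Taking $k=1$ shows that both prices are at least $1$.

## 3 Joint decompositions and fractional assignments

We first remove the constraint on the number of clusters, using the reduction of [10].

**Lemma 2.** *Given a jointly $q$-fair decomposition $\mathcal Y$ and any $k$-clustering $\mathcal C$, we can find a jointly $q$-fair $k$-clustering of center cost at most $4\phi(\mathcal Y)+2\phi(\mathcal C)$. The same holds for $\psi$.*

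*Proof.* Send each part of $\mathcal Y$, with center $y$, to the center of $\mathcal C$ nearest to $y$. Let $x$ be a point of this part and let $c$ be its center in $\mathcal C$. Then $x$ travels at most $d(x,y)+d(y,c)\le2d(x,y)+d(x,c)$. Moving the centers into their clusters loses a factor of at most two. ∎

From now on we are given decompositions $\mathcal Y_1,\dots,\mathcal Y_m$, where $\mathcal Y_i$ is $p$-fair for attribute $i$, and we seek one jointly fair decomposition of comparable cost. The inputs may be fairlet decompositions. To bound the price, take them to be optimal single-attribute $k$-clusterings and apply Lemma 2 with $\mathcal C=\mathcal Y_1$.

Let $H$ be the graph on $X$ in which two points are adjacent if they share a part of some $\mathcal Y_i$. Let $B_j(x)$ be the ball of radius $j$ around $x$ in $H$. A component of $H$ is a union of parts of $\mathcal Y_i$ for every $i$, so it is jointly $p$-fair.

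A *fractional assignment* is a matrix $a(x,c)\ge0$, indexed by $x,c\in X$, with $\sum_c a(x,c)=1$ for every $x$. Put $a(S,c)=\sum_{x\in S}a(x,c)$. The assignment is *$q$-fair* if
$$a(G,c)\ge q\,a(X,c)\qquad\text{for all }c\in X,\ G\in\mathcal G,$$
and its *cost* is $\sum_{x,c}a(x,c)d(x,c)$.

The dual variables of these constraints form a vector $y_c\in\mathbb R_{\ge0}^{\mathcal G}$ at each center $c$. Our plan is to replace them by vectors $z(x)$ that vary slowly with $x$. We can then bound each coordinate of $z$ using only the decomposition for that coordinate's attribute.

The next lemma provides the smoothing. For a function on the cube $[1,2]^{\mathcal G}$, let $E_G^1$ and $E_G^2$ denote its averages over the facets $g_G=1$ and $g_G=2$.

**Lemma 3 (Smoothing).** *Let $f(g)=\max_c(\langle y_c,g\rangle-w_c)$ be a maximum of finitely many affine functions, and let $c(g)$ be the first maximizer. Let $z=\mathbb E\,y_{c(g)}$, where $g$ is uniform in $[1,2]^{\mathcal G}$. Then $z_G=E_G^2f-E_G^1f$.*

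*Proof.* The function $f$ is continuous and piecewise linear, and its gradient is $y_{c(g)}$ almost everywhere. Integrate along coordinate $G$. ∎

**Lemma 4 (Rounding).** *A fractional assignment can be made integral in polynomial time, without enlarging its support or increasing its cost, so that every sum $a(S,c)$ with $S\in\mathcal G\cup\{X\}$ changes by at most $2m+2$.*

*Proof.* Suppose that $F>0$ variables are fractional, and freeze the others. Preserve the equation $\sum_c a(x,c)=1$ for each $x$ that has a fractional variable. There are at most $F/2$ such equations. Also preserve each sum $a(S,c)$ that has more than $2m+2$ fractional variables. A variable occurs in $m+1$ sums, so there are fewer than $F/2$ of these.

Some nonzero direction therefore preserves all these quantities. Follow it, with the sign that does not increase the cost, until another variable is integral, and repeat. A sum can change only after it has at most $2m+2$ fractional variables left. ∎

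## 4 Algorithms and lower bounds

We begin with the fractional $k$-center problem, which is where the threshold arises. We then round its solution, turn to $k$-median, and finish with lower bounds.

### 4.1 Jointly fair $k$-center: fractional assignments

The threshold $1/D$ comes from the following fact.

**Lemma 5.** *Every set that meets all classes has a subset of at most $D$ points that meets all classes.*

*Proof.* Let $T$ be a minimal such subset. Each point of $T$ is the only point of $T$ in some class, so at least $|T|$ classes meet $T$ exactly once. If all classes of some attribute $i$ do so, then $|T|=\ell_i\le D$. Otherwise at most $\sum_i(\ell_i-1)=D$ classes do. ∎

**Lemma 6.** *Let $q=(1-\eta)p$ with $0<\eta<1$. Let $N=n$, or, provided $q<1/D$, let $N=m/(1-qD)$. For some $R=O(\frac D\eta\log N)$, there is a $q$-fair fractional assignment that sends each $x$ only to centers in $B_R(x)$.*

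*Proof.* Let $J$ be the least integer with $(1+\frac{\eta}{16D})^J>2N$, and let $R=2J+1$. Suppose there is no such assignment. By Farkas' lemma there are vectors $y_c\ge0$ such that
$$\sum_x h(x)<0,\qquad\text{where}\quad h(x)=\max_{c\in B_R(x)}\langle y_c,\,e_x-q\mathbf 1\rangle.\tag{1}$$
For $j\ge0$ and $g\in[1,2]^{\mathcal G}$, define
$$M_j(x)=\max_{c\in B_j(x)}|y_c|,\qquad f_j^x(g)=\max_{c\in B_j(x)}\langle y_c,g\rangle,\qquad A_j=\frac1{2|\mathcal G|}\sum_{x,G}(E_G^1+E_G^2)f_j^x.$$
Since $M_j(x)\le f_j^x\le2M_j(x)$, we have
$$\sum_xM_j(x)\le A_j\le2\sum_xM_j(x).\tag{2}$$
The sequence $A_j$ is nondecreasing, and $A_0>0$ because some $y_c$ is nonzero. We show that it grows exponentially, and then that $A_{2J}\le 2NA_0$. Together these contradict the choice of $J$.

*The sequence grows.* Fix $1\le j\le R$, and let $z(x)$ be the vector that Lemma 3 associates with $f_j^x$. It is a convex combination of vectors $y_c$ with $c\in B_R(x)$, so
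$$h(x)\ge\langle z(x),e_x-q\mathbf 1\rangle.$$
Every maximizer $c(g)$ satisfies $2|y_{c(g)}|\ge f_j^x(g)\ge M_j(x)$. Hence $|z(x)|\ge M_j(x)/2$, and (2) gives $\sum_x|z(x)|\ge A_j/4$.

If $x'\in B_1(x)$, then both $f_j^{x}$ and $f_j^{x'}$ lie between $f_{j-1}^x$ and $f_{j+1}^x$. By Lemma 3,
$$|z_G(x)-z_G(x')|\le\delta_G(x):=(E_G^1+E_G^2)(f_{j+1}^x-f_{j-1}^x).$$
These errors satisfy
$$\sum_{x,G}\delta_G(x)=2|\mathcal G|(A_{j+1}-A_{j-1})\le4D(A_{j+1}-A_{j-1}).$$
Now take $G\in\mathcal G_i$ and $Y\in\mathcal Y_i$. The set $Y$ is a clique of $H$ and is $p$-fair for attribute $i$. As $z\ge0$,
$$\sum_{x\in Y\cap G}z_G(x)\ \ge\ p|Y|\min_{x\in Y}z_G(x)\ \ge\ p\sum_{x\in Y}\bigl(z_G(x)-\delta_G(x)\bigr).$$
Summing over $i$, $G$, and $Y$, and using (1), we get
$$0>(p-q)\sum_x|z(x)|-p\sum_{x,G}\delta_G(x)\ \ge\ p\Bigl(\frac\eta4A_j-4D(A_{j+1}-A_{j-1})\Bigr).$$
Thus $A_{j+1}\ge(1+\frac\eta{16D})A_{j-1}$. Taking $j=1,3,\dots,2J-1$ yields $A_{2J}>2NA_0$.

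*The sequence is bounded.* We have $M_{2J}(x)\le\sum_c|y_c|\le A_0$, so $A_{2J}\le2nA_0$. This settles the case $N=n$.

Suppose now that $q<1/D$, and write $h^+=\max(h,0)$. Choosing $c=x$ shows that $h(x)\ge-q|y_x|$. Together with (1), this gives
$$\sum_xh^+(x)\le q\sum_x|y_x|\le qA_0.$$
For $G\in\mathcal G_i$, let $\sigma_G(x)$ minimize $h^+$ among the points of $G$ in the part of $\mathcal Y_i$ that contains $x$. Fairness of the parts gives $\sum_x h^+(\sigma_G(x))\le\frac1p\sum_{x\in G}h^+(x)$. Each point lies in $m$ classes, so
$$\sum_{x,G}h^+(\sigma_G(x))\le\frac mp\sum_xh^+(x)\le mA_0.\tag{3}$$

Fix $x$, and let $c\in B_{2J}(x)$ attain $M_{2J}(x)$. The points $\sigma_G(x)$, $G\in\mathcal G$, meet all classes. By Lemma 5, so does a set $T$ of at most $D$ of them. Every point of $T$ is within $R$ hops of $c$. Therefore
$$\sum_Gh^+(\sigma_G(x))\ \ge\ \sum_{x'\in T}\langle y_c,e_{x'}-q\mathbf 1\rangle\ \ge\ (1-qD)\,M_{2J}(x).$$
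Summing over $x$ and applying (2) and (3) gives $A_{2J}\le\frac{2m}{1-qD}A_0=2NA_0$. ∎

### 4.2 Jointly fair $k$-center: rounding

The additive error in Lemma 4 could ruin a small cluster. We therefore arrange that every cluster either is a whole component of $H$ or has many points of every class.

**Theorem 7.** *Let $r=\max_i\phi(\mathcal Y_i)$ and $0<\epsilon<1$. In polynomial time we can find a jointly $q$-fair decomposition whose center cost is*

*(a) $O(\frac D\epsilon\log\frac m\epsilon)\cdot r$, for $q=(1-\epsilon)\min(p,1/D)$;*

*(b) $O(\frac D\epsilon\log n)\cdot r$, for $q=(1-\epsilon)p$;*

*(c) at most $2nr$, for $q=p$.*

*Proof.* Every edge of $H$ has length at most $2r$. For (c), output the components of $H$.

For (a), first replace $p$ by $\min(p,1/D)$. In both (a) and (b), apply Lemma 6 with $\eta=\epsilon/2$, so that $N\le2m/\epsilon$ in (a) and $N=n$ in (b). Linear programming finds a $(1-\epsilon/2)p$-fair fractional assignment of radius $R$ in $H$.

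Let $L$ be the least even integer with $L\ge16(m+1)/\epsilon$. Choose a maximal set of *hubs* at pairwise distance more than $2(R+L)$ in $H$. Move the entire load of each center to its nearest hub in $H$. The resulting assignment $a$ is as fair as before, and it sends each point at most $3R+2L$ hops. Round it by Lemma 4. The center cost is $O((R+L)r)$, as claimed.

It remains to check fairness at a hub $w$. If $w$ is the only hub in its component, it receives exactly that component, which is jointly $p$-fair.

Otherwise $H$ has a shortest path $w=x_0,x_1,\dots,x_L$. Under $a$, each point of $B_L(w)$ goes entirely to $w$, because its original centers are within $R+L$ hops of $w$ and hence farther from every other hub. The points $x_0,x_2,\dots,x_{L-2}$ are pairwise nonadjacent, so for each $i$ they lie in distinct parts of $\mathcal Y_i$. These parts are contained in $B_L(w)$, and each meets every class of $\mathcal G_i$. Hence, for every $G$,
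$$a(X,w)\ge a(G,w)\ge L/2\ge\tfrac4\epsilon(2m+2).$$
Rounding changes these quantities by factors within $1\pm\epsilon/4$. The final share of $G$ is thus at least
$$\frac{1-\epsilon/4}{1+\epsilon/4}\,(1-\epsilon/2)\,p\ \ge\ (1-\epsilon)p.\qquad∎$$

### 4.3 Jointly fair $k$-median

Let $W=\sum_i\psi(\mathcal Y_i)$. Distances now enter the dual as penalties, which lets us make $z$ Lipschitz. No growth argument is needed, and no threshold appears.

**Lemma 8.** *For $q<p$, there is a $q$-fair fractional assignment of cost at most $8W/(p-q)$. There is also a $p$-fair fractional assignment of cost $O(W)$, where the constant depends only on $p,\ell_1,\dots,\ell_m$.*

*Proof.* Let $q\le p$. Sending all points to one center is feasible. By linear programming duality, there are vectors $y_c\ge0$ such that the least cost equals $-\sum_xh(x)$, where
$$h(x)=\max_{c\in X}\bigl(\langle y_c,e_x-q\mathbf 1\rangle-d(x,c)\bigr).$$
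Suppose that $z:X\to\mathbb R_{\ge0}^{\mathcal G}$ has $K$-Lipschitz coordinates and satisfies
$$h(x)\ge\langle z(x),e_x-p\mathbf 1\rangle\quad\text{for all }x.\tag{4}$$
Take $G\in\mathcal G_i$ and a part $Y\in\mathcal Y_i$ with center $c$. Fairness gives $\sum_{x\in Y}z_G(c)(e_{x,G}-p)\ge0$, and so
$$\sum_{x\in Y}z_G(x)(e_{x,G}-p)\ge-K\sum_{x\in Y}d(x,c)\,|e_{x,G}-p|.$$
Since $\sum_{G\in\mathcal G_i}|e_{x,G}-p|\le2$, summing shows that the least cost is at most $2KW$. It remains to construct $z$.

*The case $q<p$.* Put $\lambda=2/(p-q)$, and let $z(x)$ be the vector that Lemma 3 associates with
$$f^x(g)=\max_c\bigl(\langle y_c,g\rangle-\lambda d(x,c)\bigr).$$
For fixed $g$ this is $\lambda$-Lipschitz in $x$, so we may take $K=2\lambda$. As $f^x(g)\ge\langle y_x,g\rangle\ge0$, every maximizer $c$ satisfies $\lambda d(x,c)\le2|y_c|$, that is, $d(x,c)\le(p-q)|y_c|$. It follows that $h(x)\ge\langle y_c,e_x-p\mathbf 1\rangle$. Averaging over $g$ gives (4).

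*The case $q=p$.* Let $\mathcal T$ be the set of all $\prod_i\ell_i$ possible types. For $\tau\in\mathcal T$, the function
$$b_\tau(x)=\max_c\bigl(\langle y_c,\tau-p\mathbf 1\rangle-d(x,c)\bigr)$$
is $1$-Lipschitz. The polyhedron
$$\{z\ge0:\ \langle z,\tau-p\mathbf 1\rangle\le b_\tau(x)\text{ for all }\tau\in\mathcal T\}$$
contains $y_x$. Let $z(x)$ be its lexicographically smallest point. The constraint for $\tau=e_x$ is (4).

The constraint matrix depends only on $p$ and the $\ell_i$. Whenever the system is feasible, duality expresses the minimum of the first coordinate as the largest of finitely many linear functions of the right-hand side, one for each vertex of a fixed dual polyhedron. So the first coordinate of $z(x)$ is Lipschitz in $x$. Substituting it leaves a feasible system in fewer variables, again with a fixed matrix and a Lipschitz right-hand side. By induction all coordinates are $K$-Lipschitz, with $K$ depending only on the matrix. ∎

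**Theorem 9.** *(a) For $q<p$, we can find a jointly $q$-fair decomposition of median cost $O(mW/(p-q))$ in polynomial time. Hence the $k$-median price is $O(m^2/(p-q))$.*

*(b) For fixed $p,\ell_1,\dots,\ell_m$, we can find a jointly $p$-fair decomposition of median cost $O(W)$ in polynomial time. Hence the $k$-median price is $O(1)$ even for $q=p$.*

*Proof.* Each component of $H$ is an instance in its own right, and $W$ is additive over components. So assume that $H$ is connected. The edges joining points to their centers in $\mathcal Y_1,\dots,\mathcal Y_m$ then form a connected graph of length at most $W$. Walking around a spanning tree orders the points as $x_1,\dots,x_n$ with
$$\sum_{j<n}d(x_j,x_{j+1})\le2W.\tag{5}$$

(a) Put $\gamma=p-q$ and $L=\lceil8(m+1)/\gamma\rceil$. If $n<L$, output the single part $X$, which costs at most $2LW$. Otherwise cut the order into segments of between $L$ and $2L-1$ points. Let $S_w$ be the segment whose first point is $w$. By (5), sending every point to the first point of its segment costs at most $4LW$.

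By Lemma 8 there is a $(q+\gamma/2)$-fair fractional assignment $a$ of cost at most $16W/\gamma$. Define a new assignment, to the first points of the segments, by
$$a'(x,w)=\sum_{c:\,a(X,c)>0}a(x,c)\,\frac{a(S_w,c)}{a(X,c)}.$$
Its columns are nonnegative combinations of columns of $a$, so it is as fair as $a$. Also $a'(X,w)=|S_w|\ge L$. Routing from $x$ to $c$, then to a point of $S_w$, and then to $w$ shows that
$$\mathrm{cost}(a')\le2\,\mathrm{cost}(a)+4LW=O(mW/\gamma).$$
Round $a'$ by Lemma 4. Every resulting part $Y$ and every class $G$ satisfy
$$|Y\cap G|-q|Y|\ \ge\ \gamma L/2-2(2m+2)\ \ge\ 0.$$

(b) Record the load of a center as a vector of amounts indexed by types. The $p$-fair loads form the rational polyhedral cone
$$\mathcal K=\Bigl\{v\in\mathbb R_{\ge0}^{\mathcal T}:\ \sum_\tau v_\tau(\tau-p\mathbf 1)\ge0\Bigr\}.$$
Fix a finite set $\mathcal U$ of integer vectors that generates $\mathcal K$.

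Take the $p$-fair assignment of Lemma 8, and write its load at $x_j$ as $v_j=\sum_{u\in\mathcal U}\mu_{j,u}u$ with $\mu_{j,u}\ge0$. Let $V_j=v_1+\dots+v_j$. The vector $V_n$ counts the types in $X$, so it is integral. Define $\bar V_0=0$, $\bar V_n=V_n$, and
$$\bar V_j=\sum_{u\in\mathcal U}\lfloor\mu_{1,u}+\dots+\mu_{j,u}\rfloor\,u\qquad(0<j<n).$$
Each difference $\bar V_j-\bar V_{j-1}$ is integral and lies in $\mathcal K$. Each remainder $V_j-\bar V_j$ is nonnegative and has norm at most $U=\sum_{u\in\mathcal U}|u|$.

For $j=1,\dots,n-1$ in turn, pass the load $V_j-\bar V_j$ from $x_j$ to $x_{j+1}$. By (5) this adds at most $2UW$ to the cost, and it leaves load $\bar V_j-\bar V_{j-1}$ at each $x_j$. For each type we now have a fractional solution to a transportation problem with integer supplies and demands. Minimum cost flow gives an integral solution that costs no more and has the same loads. The resulting parts are jointly $p$-fair.

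The bounds on the price follow from Lemma 2 and $W\le m\max_i\psi(\mathcal Y_i)$. ∎

For $q=p$, the joint optimum is at least every single-attribute optimum. So for fixed parameters, Theorem 9(b) turns a constant-factor algorithm for one attribute, such as those of [8, 10], into a constant-factor algorithm for several, with no violation of fairness.

### 4.4 Lower bounds

We first make the example of the introduction precise.

**Lemma 10.** *For fixed $\ell_1,\dots,\ell_m$ and $q\ge1/D$, the $k$-center price is $\Omega(\log n)$.*

*Proof.* Label the classes of attribute $i$ by $0,\dots,\ell_i-1$. There are $D$ types with exactly one nonzero label; call them *unit* types. We use layers $0,\dots,k$, and put distinct points of layers $j$ and $j'$ at distance $\max(1,|j-j'|)$.

Layer $0$ is a single point $o$ whose labels are all zero. For $0<j<k$, layer $j$ has $D^{j-1}$ points of each unit type. These layers hold $n_0<D^k$ points in all. Layer $k$ brings the total to $n=n_0\prod_i\ell_i$. We label its points so that each class of attribute $i$ has exactly $n/\ell_i$ points in $X$, which is possible since $n/\ell_i\ge n_0$.

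Fix an attribute $i$. For $0<j<k$, layer $j$ has $D^{j-1}$ points with each nonzero label, and $(D-\ell_i+1)D^{j-1}\ge D^{j-1}$ points with label zero. For $j=1,\dots,k-1$ in turn, form a cluster from:

- the points of layer $j$ with a nonzero label;
- the unused points of layer $j-1$, which have label zero and number at most $D^{j-1}$;
- enough further points of layer $j$ to bring label zero up to $D^{j-1}$.

The remaining points lie in layers $k-1$ and $k$ and form the last cluster. Every cluster has equally many points of each class, so $\phi_i^*(p,k)\le1$.

Now let $C$ contain $o$ and avoid layer $k$. Within $C$, the $D$ classes with nonzero labels are disjoint and miss $o$. One of them therefore has fewer than $|C|/D$ points in $C$. So a jointly $q$-fair cluster containing $o$ must reach layer $k$, and $\phi^*(q,k)\ge k/2=\Omega(\log n)$. ∎

**Lemma 11.** *Fix $p$. For $q=p$, the $k$-center price is $\Omega(n)$. For $q=(1-\epsilon)p$, it is $\Omega(\min(n,1/\epsilon))$.*

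*Proof.* Write $p=\alpha/\beta$ with positive integers $\alpha,\beta$. Take the points $1,\dots,n$ on the line, where $n=k\beta$, and split them into $k$ blocks of $\beta$ consecutive points. Let $G$ consist of the first $\alpha$ points of each block. Make $G$ a class of every attribute, and give each other class at least $\alpha$ points of each block.

Let $G'=(G\setminus\{1\})\cup\{n\}$. Let $\theta$ be the permutation that maps $G$ onto $G'$ and $X\setminus G$ onto $X\setminus G'$, preserving order on each. It moves every point by at most $\beta$. Replace the classes of attribute $2$ by their images under $\theta$. The images of the blocks are $p$-fair for attribute $2$, and the blocks are $p$-fair for all other attributes. Hence $\phi_i^*(p,k)\le3\beta$ for all $i$.

Since $|G|=|G'|=pn$, every cluster $C$ of a jointly $p$-fair clustering has $|C\cap G|=p|C|=|C\cap G'|$. The cluster containing $1$ must then contain $n$, so $\phi^*(p,k)\ge(n-1)/2$.

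Finally, a fraction below $p$ with denominator at most $n$ is at most $p-\frac1{\beta n}$. So when $n<\frac1{\alpha\epsilon}$, every $(1-\epsilon)p$-fair set is $p$-fair, and the same bound applies. ∎

**Lemma 12.** *For $m$ binary attributes, $p=\frac1{2m}$, $q=p/2$, and $n\ge m2^m$, the $k$-center price is at least $m/10$.*

*Proof.* Put $m$ points at each vertex $v$ of $\{0,1\}^m$. One of them is *special*, and is red in attribute $i$ exactly when $v_i=1$. The others are blue in every attribute. The distance between distinct points is the larger of $1$ and the Hamming distance of their vertices. Let $k=2^{m-1}$. Pairing the vertices along direction $i$ shows that $\phi_i^*(p,k)\le1$.

Consider a jointly $q$-fair clustering of cost $r$. Let $Z(x)$ be the set of zero coordinates of the vertex of $x$. In a cluster $C$ with center $c$, each special point is red in at most $r$ of the attributes in $Z(c)$. Hence
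$$r\cdot\#\{\text{special points of }C\}\ \ge\ q|C|\,|Z(c)|\ \ge\ q\sum_{x\in C}(|Z(x)|-r).$$
Summing over clusters and dividing by $|X|$ gives $\frac rm\ge\frac1{4m}(\frac m2-r)$. Thus $r\ge m/10$. ∎

Lemmas 11 and 12 show that neither $1/\epsilon$ nor $D$ can be replaced by a smaller power in Theorem 7(a). Lemma 2, Theorem 7, and Lemmas 10 and 11 together give our main result.

**Theorem 13.** *Fix $\ell_1,\dots,\ell_m$ and rationals $0<q\le p\le1/\max_i\ell_i$. The $k$-center price of joint fairness is*
$$\begin{cases}\Theta(1)&\text{if }q<\min(p,1/D),\\ \Theta(\log n)&\text{if }1/D\le q<p,\\ \Theta(n)&\text{if }q=p.\end{cases}$$

For binary attributes $D=m$, and a share of $1/m$ corresponds to balance $1/(m-1)$. In general, the middle case is absent for all $p$ exactly when $D=\max_i\ell_i$. This happens when there are two attributes and one of them is binary, and in no other case.

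Finally, we show that the constant in Theorem 9(b) cannot be polynomial in $m$. We use a theorem of Alon and Vũ [2]: the largest absolute value of an entry in the inverse of an invertible $s\times s$ matrix with entries in $\{0,1\}$ is $s^{(1/2+o(1))s}$.

**Theorem 14.** *For $m$ binary attributes, $p=q=1/2$, and $n$ large enough, the $k$-median price is at least $m^{(1/2-o(1))m}$.*

*Proof.* Let $B$ be an extremal $0/1$ matrix of order $m-1$. Border $\mathbf 1\mathbf 1^{\mathsf T}-2B$ with a first row and column of ones, to get a $\pm1$ matrix $Q$ of order $m$. The Schur complement of its corner entry is $-2B$. So $Q$ is invertible and $-\frac12B^{-1}$ is a block of $Q^{-1}$. Rounding a suitable column of $Q^{-1}$ to the nearest integers gives $w\in\mathbb Z^m$ with
$$|w|\ge m^{(1/2-o(1))m},\qquad \|Qw\|_\infty\le1+m/2\le m.$$

Read the columns $Q_j$ as color patterns, with $+1$ for red. For each $j$, put $|w_j|$ points with pattern $\mathrm{sign}(w_j)Q_j$ at a left site, and $|w_j|$ points with the opposite pattern at a right site. Distances are $1$ between the sites and $1/|X|$ within a site. Let $k=2$.

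In attribute $i$, the left site has red excess $(Qw)_i$ and the right site has the opposite excess. Moving at most $m$ points balances both, so each single-attribute optimum is at most $m+1$.

In a jointly balanced cluster the patterns sum to zero. The columns of $Q$ are linearly independent, so the cluster has equally many points with patterns $Q_j$ and $-Q_j$ for each $j$. It therefore draws half of its points from each site. The joint optimum is thus at least $|X|/2=|w|$. ∎

## 5 Conclusions

We have determined when decompositions built for separate attributes can be combined at bounded cost. For $k$-median they always can. For $k$-center they can exactly when we give up some balance and ask for a share below $1/D$.

Several questions remain. We have not determined the joint dependence on $D$ and $\epsilon$ in Theorem 7, or the right power of $m$ in Theorem 9(a). It would also be interesting to find the threshold when each class has its own quota, and to treat intermediate objectives such as $k$-means.
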